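\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{booktabs}
\usepackage{array}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Break Even First: A Short Proof That Low-Order Error Rates Cannot Certify Interacting Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Whether a team gains by acting on inferred beliefs depends on which beliefs are wrong
together. Beaumaster and Schrater proved that, when all-correct beliefs help and all-wrong
beliefs hurt, the joint error rates of up to \(k\) beliefs always settle this question if and
only if no more than \(k\) beliefs interact. Their proof follows the optimal values of two
parametric linear programs, using convex analysis for continuity and union bounds at the
endpoints. We prove the full statement in one paragraph: choose an accuracy at which
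independent errors exactly break even, then move one unobserved error rate slightly up or
down. The only tools are the intermediate value theorem for a polynomial and
back-substitution. The same argument shows that the impossibility persists when errors are
known to be positively associated, and a variant gives an explicit range of accuracies on
which it occurs.
\end{abstract}

\maketitle

\section{Introduction}
A theory-of-mind module supplies a coordinator with beliefs about its teammates, and some of
those beliefs are wrong. Before deploying the module one would like to know whether acting
on it beats doing nothing. The available evidence is usually of low order: how often each
belief is wrong, and perhaps how often each pair is.

Beaumaster and Schrater \cite[Theorem~2]{bs2026} determine when such evidence is enough. If
the benefit of acting has no interaction among more than \(k\) beliefs, the error rates up to
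order \(k\) determine its expectation. Otherwise they do not always determine even its sign,
provided that all-correct beliefs help and all-wrong beliefs hurt. This is their general
impossibility result for certification by accuracy, and it underlies their Blind-Spot Gate.

It is easy to change the expected benefit while fixing the low-order rates. The work in
\cite{bs2026} goes into making that change cross zero. For each accuracy \(a\), the authors
take the least and greatest benefits \(L(a)\) and \(U(a)\) over all modules that match
independent errors up to order \(k\). They prove that both are continuous, bound them near
\(a=0\) and \(a=1\), and locate a point with \(L(a)<0<U(a)\).

None of this is needed if the accuracy is chosen first. The benefit of independent errors
is a polynomial in \(a\) that changes sign, so it has a root. At that root, an arbitrarily
small increase in benefit makes the module helpful and an arbitrarily small decrease makes it
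harmful.

\paragraph{Contributions.} (1) A one-paragraph proof of the theorem, in the stronger form
stated in Appendix~A of \cite{bs2026} (Theorem~\ref{thm:main}). (2) The same impossibility for
positively associated errors (Corollary~\ref{cor:assoc}). (3) An explicit lower bound on how
far the benefit can move unseen (Proposition~\ref{prop:size}). The proof of (1) uses only the
setup of \S\ref{sec:setup}; Table~\ref{tab:steps} compares it with the original, the only
earlier proof we know.

\begin{table}[t]
\centering
\footnotesize
\caption{The five steps of the proof in \cite[Appendix~A]{bs2026}, and what becomes of each.}
\label{tab:steps}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.58\columnwidth}>{\raggedright\arraybackslash}p{0.38\columnwidth}@{}}
\toprule
original step (tool) & here \\
\midrule
1. Attainable benefits form an interval \([L(a),U(a)]\) (compactness, convexity) & removed \\
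2. One rate can be moved alone (alternating sums) & kept, by back-substitution \\
3. \(L\) and \(U\) are continuous (concavity of the value function, two theorems on relative interiors) & removed \\
4. Signs of \(L\) and \(U\) near the endpoints (union bounds) & values of one polynomial at 0 and 1 \\
5. Some interval straddles zero (a supremum and Steps 2--4) & a root of that polynomial \\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Certifying inferred beliefs.} The model, the statement of Theorem~\ref{thm:main}
and its immediate direction (i) belong to \cite{bs2026}. So does the idea of moving a single
joint error rate: our perturbation is the one in their Step~2, although the proof does not need
its closed form. That the rates can be inverted is M\"obius inversion on the subset lattice
\cite{rota1964}. What we change is the choice of the law to perturb.

\paragraph{Limited independence.} Benjamini, Gurel-Gurevich and Peled \cite{bgp2012} study the
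extreme expectations of a Boolean function over \(k\)-wise independent laws, which are the
linear programs behind \(L\) and \(U\), with particular attention to the critical bias of a
monotone function. They ask how far apart the extremes are asymptotically. A change of sign
needs no extremal law.

\paragraph{Perturbing at a tie.} Lower bounds in partial monitoring start from an outcome
distribution at which two actions tie and move it both ways along a direction that the
feedback cannot detect \cite{ps2001,bartok2014}. We borrow that device, with acting and
deferring as the two actions and the low-order error rates as the feedback.

\section{Error rates and interactions}
\label{sec:setup}
\paragraph{Setup.} We use the notation of \cite{bs2026}. A \emph{pattern}
\(X\subseteq[P]=\{1,\dots,P\}\) lists which of \(P\) beliefs are wrong, and
\(\bar B(X)\in\mathbb R\) is the benefit of acting under that pattern. A \emph{module} is a
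probability distribution \(\mu\) on patterns. The \emph{rate} of a set \(S\) is the
probability that all its beliefs are wrong,
\begin{equation}
m_\mu(S)=\mu(S)+\sum_{X\supsetneq S}\mu(X).
\label{eq:rates}
\end{equation}
Here \(\mu(X)\) is the weight of the single pattern \(X\), so \(m_\mu(\emptyset)\) is the total
weight. The \emph{interactions} \(\beta(S)\) are defined, smallest sets first, by
\(\bar B(X)=\sum_{S\subseteq X}\beta(S)\). Averaging over \(X\) gives the module's
\emph{benefit},
\begin{equation}
\mathbb E_\mu\bar B=\sum_S\beta(S)\,m_\mu(S).
\label{eq:benefit}
\end{equation}

The \emph{order-\(k\) rates} are those with \(|S|\le k\). A \emph{rule} knows \(\bar B\),
receives these rates, and acts or defers. It is \emph{correct} on \(\mu\) if it acts precisely
when \(\mathbb E_\mu\bar B>0\). Independent errors at accuracy \(a\in[0,1]\) have law and benefit
\[
\nu_a(X)=(1-a)^{|X|}a^{P-|X|},\qquad f(a)=\mathbb E_{\nu_a}\bar B .
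\]

\section{Errors at the break-even point}
\label{sec:main}

\begin{thm}[Beaumaster and Schrater]
\label{thm:main}
Suppose \(\bar B([P])<0<\bar B(\emptyset)\), and fix \(k\ge1\).

(i) If \(\beta\) vanishes on all sets of size above \(k\), then acting when
\(\sum_{|S|\le k}\beta(S)m_\mu(S)>0\), and deferring otherwise, is correct on every module.

(ii) If some \(T\) with \(|T|>k\) has \(\beta(T)\ne0\), then for some \(a\in(0,1)\) a module of
strictly positive benefit and a module of strictly negative benefit both have the order-\(k\)
rates of \(\nu_a\). Every rule is incorrect on one of them.
\end{thm}

\begin{proof}
Part (i) is \eqref{eq:benefit}. For (ii), the polynomial \(f\) has \(f(0)=\bar B([P])<0\) and
\(f(1)=\bar B(\emptyset)>0\), so \(f(a)=0\) for some \(a\in(0,1)\). Take the rates of this
\(\nu_a\), add \(\eta\) to the rate of \(T\) alone, and solve \eqref{eq:rates} for the weights
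\(\mu_\eta(S)\), largest sets first. These weights are affine in \(\eta\), equal
\(\nu_a(S)>0\) at \(\eta=0\), and sum to the rate of \(\emptyset\), which is still 1. Hence
\(\mu_\eta\) is a module for all small \(\eta\) of either sign. It has the order-\(k\) rates of
\(\nu_a\) because \(|T|>k\), and by \eqref{eq:benefit} its benefit is
\[
f(a)+\eta\,\beta(T)=\eta\,\beta(T).
\]
For small \(\eta\ne0\), the modules \(\mu_\eta\) and \(\mu_{-\eta}\) therefore give a rule the
same input and require opposite decisions.
\end{proof}

Since \(k\ge1\), each belief of both modules has accuracy exactly \(a\). This covers both the
main-text and the appendix versions of Theorem~2 in \cite{bs2026}.

Three redundant observers illustrate the construction. Let the benefit be \(-7\) when all
three are wrong and \(1\) otherwise, and let \(k=2\). Then \(\beta([3])=-8\) and
\(f(a)=1-8(1-a)^3\), with root \(a=1/2\). The weights \(\mu_\eta(X)\) are \(1/8+\eta\) for odd
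\(|X|\) and \(1/8-\eta\) for even \(|X|\). At \(\eta=\pm1/8\) these are the classical pairwise
independent parity laws, with benefits \(\mp1\).

The proof can start from any break-even module that gives every pattern positive weight.
This matters because \cite{bs2026} is chiefly concerned with \emph{positively associated}
errors, for which any two non-decreasing functions of the pattern have non-negative
covariance \cite{epw1967}. For \(k\ge2\) the modules in Theorem~\ref{thm:main}(ii) have
uncorrelated errors, and uncorrelated associated variables are independent \cite{nw1981}, so
the two cannot both be associated. The theorem thus leaves open whether a promise of
association would make certification possible. It would not.

Call a module with positive weights \emph{MTP\(_2\)} if
\begin{equation}
\mu(X\cup Y)\,\mu(X\cap Y)\ge\mu(X)\,\mu(Y)\quad\text{for all }X,Y.
\label{eq:mtp}
\end{equation}
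The FKG inequality \cite{fkg1971} states that every such module is positively associated.

\begin{cor}[Associated errors]
\label{cor:assoc}
Under the hypotheses of Theorem~\ref{thm:main}(ii), there are two MTP\(_2\) modules with equal
order-\(k\) rates, one common accuracy for all beliefs, and benefits of strictly opposite
signs.
\end{cor}
\begin{proof}
For \(t\in[0,1]\) let \(\rho_t\) be the module with weights proportional to
\(2^{|X|^2}\nu_t(X)\). It is continuous in \(t\) and equals \(\nu_t\) at \(t=0\) and \(t=1\),
so its benefit vanishes at some \(t\in(0,1)\). There its weights are positive, all beliefs have
the same accuracy by symmetry, and
\[
\frac{\rho_t(X\cup Y)\,\rho_t(X\cap Y)}{\rho_t(X)\,\rho_t(Y)}
=4^{|X\setminus Y|\,|Y\setminus X|}.
\]
So \eqref{eq:mtp} is strict unless one of \(X,Y\) contains the other, in which case it is an
identity for any weights. Move the rate of \(T\) by \(\pm\eta\) as in the proof of
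Theorem~\ref{thm:main}. The order-\(k\) rates stay fixed, the benefits become
\(\pm\eta\beta(T)\), and the finitely many strict inequalities survive for small \(\eta\).
\end{proof}

Theorem~\ref{thm:main} does not say how wide the range of ambiguous accuracies is, as
\cite{bs2026} points out. Applying their alternating formula to the joint law of the beliefs
in \(T\) alone gives an explicit range. Under the hypothesis of (ii), \(T\) can always be enlarged
to an inclusion-maximal set with non-zero interaction.

\begin{prop}[Size of the ambiguity]
\label{prop:size}
Let \(T\) be inclusion-maximal with \(\beta(T)\ne0\), let \(|T|>k\ge1\), and put
\[
g(a)=|\beta(T)|\min(a,1-a)^{|T|}.
\]
For every \(a\in(0,1)\), there are modules with the order-\(k\) rates of \(\nu_a\) and benefits
\(f(a)\pm g(a)\). The conclusion of Theorem~\ref{thm:main}(ii) therefore holds at every \(a\)
with \(|f(a)|<g(a)\).
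\end{prop}
\begin{proof}
Let \(\eta=\pm\min(a,1-a)^{|T|}\), and give each \(Y\subseteq T\) the non-negative weight
\[
(1-a)^{|Y|}a^{|T|-|Y|}+\eta\,(-1)^{|T|-|Y|}.
\]
For \(R\subseteq T\), the binomial theorem gives
\(\sum_{R\subseteq Y\subseteq T}(-1)^{|T|-|Y|}=\mathbf 1[R=T]\). Taking \(R=\emptyset\) shows
that the weights sum to 1. Draw the wrong beliefs in \(T\) from this law, and draw each other
belief independently at accuracy \(a\). Taking \(R=S\cap T\) shows that the rate of \(S\) is
\[
(1-a)^{|S|}+\eta\,(1-a)^{|S\setminus T|}\,\mathbf 1[S\supseteq T].
\]
Only supersets of \(T\) have changed rate, and among them only \(T\) has non-zero interaction.
By \eqref{eq:benefit} the benefit is \(f(a)+\eta\beta(T)\).
\end{proof}

For the three observers above, the condition holds at every accuracy in \([0.42,0.60]\). The
bound is exact at \(a=1/2\): any module with those pair rates has \(0\le m_\mu([3])\le1/4\), so
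its benefit lies in \([-1,1]\).

\medskip\noindent\fbox{\parbox{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}{\footnotesize
\textbf{Assumptions.} Nothing in this section requires \(\bar B\) to be monotone, symmetric
or supermodular. Theorem~\ref{thm:main} uses the signs of \(\bar B(\emptyset)\) and
\(\bar B([P])\) only to find a root of \(f\) in \((0,1)\), and any such root will do.
Theorem~\ref{thm:main} and Proposition~\ref{prop:size} rely on no cited result. The FKG
inequality is used only to conclude that the modules of Corollary~\ref{cor:assoc} are
associated.}}

\section{Discussion}
\paragraph{Where certification fails.} The proof identifies an ambiguous accuracy: the
break-even point of independent errors. This is where a threshold calibrated on such errors
would be placed. It depends on neither \(k\) nor \(T\), so one accuracy defeats every order
below that of the largest interacting set.

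\paragraph{Limitations and future work.} These results concern worst-case modules and do not
bear on the experiments of \cite{bs2026}. Proposition~\ref{prop:size} uses one interaction and
may understate the ambiguity when there are many. Corollary~\ref{cor:assoc} gives no explicit
gap. A sharp gap under association would measure how much a low-order certificate can lose on
errors that arise from shared causes.

\appendix
\section{Proof of the sign condition}
\label{app:sign}
The other theorem of \cite{bs2026}, their Theorem~1, says in which direction association
moves the benefit. They deduce it directly from Christofides and Vaggelatou \cite{cv2004}. It
is not used above, and we include a proof only so that both theorems can be checked in one
place. The argument is the standard replacement of one coordinate at a time (compare
\cite{ddr2001,cv2004}), and we claim no novelty for it.

\paragraph{Setting.} Identify patterns with vectors in \(\{0,1\}^P\). Let \(D_p\) be the change
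in \(\bar B\) when coordinate \(p\) goes from 0 to 1, as a function of the other coordinates.
Then \(\bar B\) is \emph{supermodular} if every \(D_p\) is non-decreasing, and
\emph{submodular} if \(-\bar B\) is supermodular.

\paragraph{Statement.} Suppose \(\varepsilon\in\{0,1\}^P\) is positively associated and
\(\varepsilon^\perp\) is drawn from the product of its marginals. Then
\(\mathbb E\bar B(\varepsilon)-\mathbb E\bar B(\varepsilon^\perp)\) is non-negative for
supermodular \(\bar B\) and non-positive for submodular \(\bar B\).

\begin{proof}
Changing the sign of \(\bar B\) if necessary, assume it is supermodular. Take
\(\varepsilon^\perp\) independent of \(\varepsilon\) and put
\(Z_p=(\varepsilon^\perp_{\le p},\varepsilon_{>p})\), so that \(Z_0=\varepsilon\),
\(Z_P=\varepsilon^\perp\) and
\[
\bar B(Z_{p-1})-\bar B(Z_p)
=(\varepsilon_p-\varepsilon^\perp_p)\,D_p(\varepsilon^\perp_{<p},\varepsilon_{>p}).
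\]
Given \(\varepsilon^\perp_{<p}=z\), the right side has mean
\(\operatorname{Cov}\bigl(\varepsilon_p,D_p(z,\varepsilon_{>p})\bigr)\), which is non-negative
by association. Average over \(z\) and sum over \(p\).
\end{proof}

\end{document}
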